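# Counting Multi-view Intact Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-view intact space learning represents an example by a minimizer of a nonconvex sum of Cauchy losses and a ridge penalty. We ask how many essentially different representations one example can have. For $m$ views of a $d$-dimensional space, we count the basins of depth $\Delta$, where $\Delta\ge 6\log(\min(m,d)+1)+3$. For every arrangement of view subspaces, their maximum number is exactly the number of lattice points in the polymatroid of the views. Each such basin contains one of a family of explicit linear estimators, which we call anchors. The anchors yield a global approximation scheme whose operation count does not depend on the scale or conditioning of the data. They also give a list, of optimal length, that restores the latent point when the noise levels of the views are unknown. Finally, we determine the exact maximum number of nondegenerate stationary points, and show that some depth requirement is necessary in the first count.

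## 1 Introduction

Objects are often observed through several sensors or feature extractors, none of which sees the whole object. The Multi-view Intact Space Learning (MISL) algorithm of Xu, Tao and Xu [1] models each view as a noisy, non-invertible linear image of a latent point. It estimates this point with a Cauchy loss on each view, using the Iteratively Reweighted Residuals (IRR) method. The objective is nonconvex. The convergence and stability arguments of [1] assume local convexity, so they describe what happens inside one basin.

Multiple minima of robust objectives have long been studied in statistics. Reeds [2] found the limiting distribution of the number of false maxima of the Cauchy location likelihood. Mei, Bai and Montanari [3] proved that robust regression has a unique local minimum under distributional assumptions. Krivulin [4] counted the local minima of least median of squares. These works concern scalar residuals.

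Algebraic statistics counts complex stationary points. Catanese, Hoşten, Khetan and Sturmfels [5] did so for products of generic polynomials. Buot, Hoşten and Richards [6] applied their formula to the Behrens–Fisher problem, which corresponds to invertible views and no penalty. Reinke and Wang [7] treated fixed arrangements with generic hypersurfaces added. For two invertible views without a penalty, Belloni and Didier [8] gave global algorithms whose iteration bounds grow with the distance between the observations.

In linear algebra, a weighted least-squares solution is known to be a convex combination of the solutions of square subsystems [9]. A good subsystem can be selected by maximal volume [10] or by volume sampling [11]. Alternatively, a geometric grid gives an approximate Pareto set, whose size depends on the range of the objectives [12].

These results leave three gaps for MISL. First, an insufficient view gives a degenerate quadric, and the count for generic quadrics ignores how the views overlap. Second, counts of stationary points do not separate competing explanations of the data from shallow ripples. Finally, selecting individual rows produces up to $\binom{2d}{d}$ candidates for just two invertible views, with error factors that grow with $d$.

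In this paper, we close these gaps with one combinatorial object, the polymatroid of the views. Its lattice points count deep basins (Theorem 1). Its bases count the candidates needed for restoration (Theorem 2). Its signed lattice points count stationary points (Theorem 3). Each count is an exact worst case for every arrangement of view subspaces. The main tool is a maximal-volume inequality for whole views, whose constant is independent of the dimension.

Section 2 sets up the problem and defines the anchors, and Section 3 gives the algorithm. Section 4 states the main results, Section 5 works out examples, and Section 6 concludes. All proofs are in Section 7.

## 2 Problem Formulation

Fix nonzero view matrices $W_v\in\mathbb R^{D_v\times d}$ for $1\le v\le m$, an example $z=(z^1,\dots,z^m)$, and constants $c,C_2>0$. The inference problem of [1] is to minimize
$$
\mathcal J(x)=\frac1m\sum_{v=1}^m\log\Big(1+\frac{\|z^v-W_vx\|^2}{c^2}\Big)+C_2\|x\|^2 .\tag{1}
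$$
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\mathbb N$ contains $0$, and $|a|$ is the $\ell_1$ norm of an integer vector. We put
$$
k=\min(m,d),\qquad \Delta_0=6\log(k+1)+3 .
$$

### 2.1 Wells

We use the notion of depth familiar from simulated annealing [13].

**Definition 1.** For $\Delta>0$, a *$\Delta$-well* is a connected component $\Omega$ of a sublevel set $\{\mathcal J\le t\}$ such that $\min_\Omega\mathcal J=t-\Delta$.

Any path from the bottom of a $\Delta$-well to a better point must climb by more than $\Delta$. Every global minimizer is at the bottom of a $\Delta$-well.

Distinct $\Delta$-wells are disjoint. Indeed, if wells at levels $t'\le t$ meet, then the first lies in the second. This gives $t-\Delta\le t'-\Delta$, so the wells coincide.

### 2.2 The View Polymatroid

Let $U_v\subseteq\mathbb R^d$ be the row space of $W_v$, and let $\rho_v=\dim U_v$. View $v$ is insufficient when $\rho_v<d$. Define
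$$
P=\Big\{a\in\mathbb N^m:\ \sum_{v\in S}a_v\le\dim\sum_{v\in S}U_v\ \text{ for all }S\subseteq\{1,\dots,m\}\Big\},
$$
$$
P_d=\{a\in P:|a|=d\},\qquad P^\pm=\{a\in\mathbb Z^m:(|a_1|,\dots,|a_m|)\in P\}.
$$
By Rado's theorem [14], $a\in P$ if and only if some linearly independent family consists of $a_v$ vectors from each $U_v$. These vectors may be taken from any prescribed spanning sets.

### 2.3 Anchors

Treat the penalty as an extra view $W_0=I_d$, and put $H(q)=\sum_{v=0}^m q_vW_v^TW_v$. Expand its determinant and adjugate over exponents in $\mathbb N^{m+1}$:
$$
\det H(q)=\sum_{|\alpha|=d}\mu_\alpha q^\alpha,\qquad \operatorname{adj}H(q)=\sum_{|\beta|=d-1}\Gamma_\beta q^\beta .\tag{2}
$$
Up to normalization, the coefficients are mixed discriminants and their adjugates (see [15]). Set $\Gamma_\beta=0$ if $\beta$ has a negative entry. For $a\in P$, write $\bar a=(d-|a|,a_1,\dots,a_m)$.

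**Lemma 1.**

1. All $\mu_\alpha$ are nonnegative, and $\mu_\alpha>0$ exactly when $\alpha=\bar a$ for some $a\in P$.
2. $\sum_{v=0}^m\Gamma_{\alpha-e_v}W_v^TW_v=\mu_\alpha I$.
3. Each $\Gamma_\beta$ in (2) is positive semidefinite, and for $0\le u,v\le m$,
$$\|W_u\Gamma_\beta W_v^T\|^2\le\mu_{\beta+e_u}\,\mu_{\beta+e_v}.$$

**Definition 2.** The *anchor* of type $a\in P$ is
$$
x_a=\sum_{v=1}^m L_{a,v}z^v,\qquad\text{where}\quad L_{a,v}=\Gamma_{\bar a-e_v}W_v^T/\mu_{\bar a}\quad(0\le v\le m).
$$

Anchors are linear in $z$ and do not depend on $c$ or $C_2$. Informally, $x_a$ takes $a_v$ degrees of freedom from view $v$ and leaves the rest to the penalty. For any $x$, with residuals $r^v=z^v-W_vx$, part 2 of the lemma gives
$$
x_a-x=\sum_{v=1}^mL_{a,v}r^v-L_{a,0}\,x.\tag{3}
$$

## 3 Optimization

The IRR method iterates $x\mapsto\hat x(Q(x))$, where
$$
Q_v(x)=\frac1{c^2+\|z^v-W_vx\|^2},\qquad \hat x(q)=H(mC_2,q)^{-1}\sum_{v=1}^mq_vW_v^Tz^v .
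$$
Thus $\hat x(q)$ is a weighted ridge regression. The fixed points of IRR are the stationary points of $\mathcal J$, that is, the solutions of
$$
mC_2\,x=\sum_{v=1}^mQ_v(x)W_v^Tr^v.\tag{4}
$$

**Proposition 1.** For $q=(q_0,\dots,q_m)$,
$$
\operatorname{adj}H(q)\sum_{v=1}^mq_vW_v^Tz^v=\sum_{a\in P}\mu_{\bar a}q^{\bar a}x_a .\tag{5}
$$
All $\mu_{\bar a}$ and $\mu_{\bar a}x_a$ are determined by polynomial interpolation from the values of $\det H$ and of (5) at the points $q=(1,b)$, $b\in P$.

In particular, every IRR update is a convex combination of the anchors. The following algorithm searches the weights near those of each anchor.

> **Algorithm 1: Anchored IRR**
>
> **Input:** $\{W_v\}$, $z$, $c$, $C_2$ and $\varepsilon\in(0,1]$.
>
> 1. Compute the anchors by Proposition 1.
> 2. For each $a\in P$ and each $n\in\mathbb N^m$ with $|n|\le m\Delta_0/\sqrt\varepsilon$, compute $\hat x(q)$ at $q_v=(k+1)^4e^{-n_v\sqrt\varepsilon}Q_v(x_a)$.
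>
> **Output:** the computed point with the least value of $\mathcal J$.

## 4 Theoretical Analysis

In this section, we count wells, restoration candidates and stationary points in turn.

### 4.1 Well Analysis

**Theorem 1.** Let $\Delta\ge\Delta_0$.

1. Every $\Delta$-well contains an anchor. Hence $\mathcal J$ has at most $|P|$ $\Delta$-wells.
2. For all nonzero subspaces $U_1,\dots,U_m\subseteq\mathbb R^d$ and all $c,C_2>0$, there are matrices with these row spaces and an example $z$ for which $\mathcal J$ has exactly $|P|$ $\Delta$-wells. One of the wells can be made to have a minimum that exceeds $\min\mathcal J$ by an arbitrarily large amount.

The threshold $\Delta_0$ involves neither the data nor the conditioning of the views. The last sentence of the theorem shows that IRR can stop at an arbitrarily poor representation. Anchors prevent this.

**Corollary 1.** The best anchor satisfies $\mathcal J(x_a)\le\min\mathcal J+\Delta_0$. Algorithm 1 returns a point with $\mathcal J\le\min\mathcal J+\varepsilon$, and its second step uses at most
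$$
|P|\,\big(e+e\Delta_0/\sqrt\varepsilon\big)^m
$$
ridge regressions.

Since $|P|\le\binom{m+d}{m}$, the algorithm takes polynomially many real operations for any fixed number of views. Unlike the bounds in [8] and [12], this count is independent of the magnitudes of the inputs. We assume exact arithmetic and make no claim about the numerical stability of the interpolation.

### 4.2 Restoration Analysis

Suppose, as in [1], that the views together determine the latent point, so that $U_1+\dots+U_m=\mathbb R^d$. If the true point is $x$, then the noise in view $v$ is $z^v-W_vx$. Its size is unknown and may differ greatly between views.

**Definition 3.** A set $\Lambda\subseteq\mathbb R^d$ is a *$K$-restoring list* for $z$ if, for every $x\in\mathbb R^d$, some $y\in\Lambda$ satisfies
$$
\|W_v(y-x)\|\le K\|z^v-W_vx\|\qquad\text{for all }1\le v\le m.
$$

So one candidate must be accurate in all views at once, each up to $K$ times that view's own noise.

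**Theorem 2.** Assume $U_1+\dots+U_m=\mathbb R^d$.

1. The anchors $\{x_a:a\in P_d\}$ form a $k$-restoring list for every $z$.
2. For all such subspaces and every $K<\infty$, there are matrices with these row spaces and an example for which every $K$-restoring list has at least $|P_d|$ points.
3. For every $d$ there is an instance with $m=d+1$ in which no list of $|P_d|$ points is $K$-restoring for any $K<k$.

For two invertible views, $d+1$ linear estimators therefore achieve the factor $2$. No list of $d$ estimators, linear or not, can guarantee any finite factor.

### 4.3 Stationary Point Analysis

A stationary point is *nondegenerate* if the Hessian there is invertible.

**Theorem 3.** The function $\mathcal J$ has at most $|P^\pm|$ nondegenerate stationary points. For all nonzero subspaces $U_v$ and all $c,C_2>0$, this bound is attained by some matrices with these row spaces and some $z$. The number of strict local minimizers is always at most
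$$
\frac{|P^\pm|+1}2\le\frac{|P|^{\log_23}+1}2 .
$$

When all views are sufficient, $|P^\pm|$ is the complex count of [5] for $m+1$ generic quadrics. It is strictly smaller as soon as one view is insufficient.

Theorem 1 does not extend to minima of arbitrarily small depth.

**Proposition 2.** For every $n\ge1$ there is an instance with $3n$ rank-one views of $\mathbb R^{2n}$ that has $|P|=7^n$ and at least $8^n$ strict local minimizers.

The extra minimum resembles the additional mode of three Gaussians placed on a triangle [16].

## 5 Toy Examples

The table gives the three counts for some arrangements that span $\mathbb R^d$.

| Views | Wells, $\lvert P\rvert$ | List length, $\lvert P_d\rvert$ | Stationary points, $\lvert P^\pm\rvert$ |
|---|---|---|---|
| Independent row spaces | $\prod_v(\rho_v+1)$ | $1$ | $\prod_v(2\rho_v+1)$ |
| Rank one, in general position | $\sum_{j\le d}\binom mj$ | $\binom md$ | $\sum_{j\le d}2^j\binom mj$ |
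| All sufficient | $\binom{m+d}d$ | $\binom{m+d-1}d$ | $\sum_j2^j\binom mj\binom dj$ |
| Coordinate planes of $\mathbb R^3$ | $17$ | $7$ | $57$ |

The last row is the arrangement in the S-curve experiment of [1]. For the coordinate projections themselves, six of the seven restoring anchors copy one view and take the missing coordinate from a second view. The seventh averages the two measurements of each coordinate.

For two spanning views whose row spaces meet in dimension $s$,
$$
|P|=(\rho_1+1)(\rho_2+1)-\tfrac12s(s+1),\qquad |P_d|=s+1 .
$$
At fixed ranks, more complementary views need a shorter restoring list, but they allow more wells in the penalized objective.

## 6 Conclusion

The worst-case ambiguity of MISL inference is determined by the ranks of the sets of views, and explicit linear estimators reach every deep basin. Our results concern inference with given view matrices, not their joint training. We have not determined whether $\Delta_0$ can be replaced by an absolute constant. We also leave open the exact maximum number of strict local minimizers of all depths. The best exponent in a bound $|P|^\gamma$ for that number lies between $\log_78$ and $\log_23$.

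## 7 Proofs

### 7.1 Proof of Lemma 1

Stack $W_0,\dots,W_m$. Say that a set of rows has type $\alpha$ if it contains $\alpha_v$ rows of $W_v$ for each $v$. The Cauchy–Binet formula and the identity $y^T(\operatorname{adj}H)y=\det(H+yy^T)-\det H$ give
$$
\mu_\alpha=\sum_{A\text{ of type }\alpha}\det(A)^2,\qquad y^T\Gamma_\beta y=\sum_{A\text{ of type }\beta}\det\begin{pmatrix}A\\y^T\end{pmatrix}^2 .\tag{6}
$$
Hence $\Gamma_\beta\succeq0$. Part 1 follows from Rado's theorem, because independent rows can always be completed to a basis by rows of $W_0$. Part 2 is the coefficient of $q^\alpha$ in $(\operatorname{adj}H)H=(\det H)I$.

For part 3, let $\xi$ be a unit vector and put $y=W_u^T\xi$. Multiplying $W_u$ on the left by an orthogonal matrix does not change $H$, so in (6) we may assume that $y^T$ is the first row of $W_u$. In the second sum, the sets $A$ containing this row contribute zero. The remaining terms are distinct terms of the sum for $\mu_{\beta+e_u}$. Thus $y^T\Gamma_\beta y\le\mu_{\beta+e_u}$, which means that $\|\Gamma_\beta^{1/2}W_u^T\|^2\le\mu_{\beta+e_u}$. Now factor $W_u\Gamma_\beta W_v^T$ through $\Gamma_\beta^{1/2}$. ∎

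### 7.2 Proof of Proposition 1

The coefficient of $q^\alpha$ on the left of (5) is $\sum_{v\ge1}\Gamma_{\alpha-e_v}W_v^Tz^v$. If $\alpha=\bar a$ with $a\in P$, this is $\mu_{\bar a}x_a$. Otherwise $\mu_\alpha=0$, and Lemma 1(3) forces $\Gamma_{\alpha-e_v}W_v^T=0$.

For $q_0=1$, both $\det H$ and (5) are therefore polynomials with exponents in $P$. Since $P$ is closed under decreasing coordinates, the space of such polynomials has the basis $\prod_v\binom{q_v}{a_v}$, $a\in P$. At $b\in P$, this basis element vanishes unless $a\le b$, and equals $1$ if $a=b$. The evaluation matrix is triangular and invertible. ∎

### 7.3 Proof of Theorem 1

**Part 1.** Let $x$ minimize $\mathcal J$ on a $\Delta$-well $\Omega$. Then $x$ is a local minimizer, so (4) holds. Put
$$
q_0=k^2C_2,\qquad q_v=Q_v(x)\quad(v\ge1),
$$
and note that $\sqrt{q_v}\,\|r^v\|\le1$ for $v\ge1$.

Choose $a\in P$ maximizing $\mu_{\bar a}q^{\bar a}$. If $\bar a_w\ge1$, then $\mu_{\bar a-e_w+e_u}\le\mu_{\bar a}q_w/q_u$. Lemma 1(3) gives
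$$
\|W_u\Gamma_{\bar a-e_w}W_v^T\|\le\mu_{\bar a}\frac{q_w}{\sqrt{q_uq_v}}\qquad(0\le u,v,w\le m).\tag{7}
$$
By (3), $x_a-x=\delta+\eta$, where $\delta=\sum_{v\ge1}L_{a,v}r^v$ and $\eta=-L_{a,0}x$.

At most $k$ terms of $\delta$ are nonzero, since $L_{a,v}=0$ when $a_v=0$. So (7) with $w=v$ gives
$$
\sqrt{q_u}\,\|W_u\delta\|\le k\quad(0\le u\le m),\qquad\text{and in particular}\quad C_2\|\delta\|^2\le1.\tag{8}
$$
Substituting (4) into $\eta$ and using (7) with $w=0$ gives
$$
\sqrt{q_u}\,\|W_u\eta\|\le\frac{q_0}{mC_2}\sum_{v=1}^m\sqrt{q_v}\,\|r^v\|\le k^2.\tag{9}
$$
Also $0\preceq L_{a,0}\preceq I$, by (7) with $u=v=w=0$. Therefore
$$
x^T\eta\le-\|\eta\|^2.\tag{10}
$$

For any $h$, the triangle inequality gives $Q_u(x)/Q_u(x+h)\le(1+\sqrt{q_u}\,\|W_uh\|)^2$. Hence
$$
\mathcal J(x+h)-\mathcal J(x)\le2\log\Big(1+\max_{u\ge1}\sqrt{q_u}\,\|W_uh\|\Big)+C_2\big(2x^Th+\|h\|^2\big).\tag{11}
$$

We now use the depth to control $x^T\delta$. Put $\kappa=2\log(k+1)+1$, and choose the sign $\sigma$ so that $\sigma x^T\delta\le0$. For $0\le s\le1$, (8) and (11) give
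$$
\mathcal J(x+s\sigma\delta)\le\mathcal J(x)+\kappa-2sC_2|x^T\delta|.
$$
Since $\kappa\le\Delta$, this segment lies in $\Omega$. Its endpoint therefore has value at least $\mathcal J(x)$, and so $2C_2|x^T\delta|\le\kappa$.

Finally, let $h=s(\delta+\eta)$ with $0\le s\le1$. By (8) and (10),
$$
C_2\big(2x^Th+\|h\|^2\big)\le\kappa-2sC_2\|\eta\|^2+2s^2C_2\|\eta\|^2+2\le\kappa+2.\tag{12}
$$
By (8) and (9), the logarithmic term in (11) is at most $2\log(1+k+k^2)\le4\log(k+1)$. Since $4\log(k+1)+\kappa+2=\Delta_0$, the segment from $x$ to $x_a$ lies in $\Omega$. Wells are disjoint, so there are at most $|P|$ of them.

**Part 2.** We make each view a thin ellipsoidal cylinder with a hierarchy of scales. Thin ellipsoids were used to create many critical points in [5, Proposition 11] and [17].

For $1\le j\le\rho_v$, take affine functions $\ell_{vj}(x)=\zeta_{vj}-\omega_{vj}^Tx$, with generic $\omega_{vj}\in U_v$ and then generic $\zeta_{vj}\in\mathbb R$. Put $\ell_{v,\rho_v+1}=1$. For each $a\in P$, the vectors $\omega_{vj}$ with $j\le a_v$ are independent, by Rado's theorem. Let
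$$
E_a=\{x:\ell_{vj}(x)=0\text{ for all }v\text{ and all }j\le a_v\},
$$
and let $p_a$ be the point of $E_a$ nearest the origin. Since $p_a$ does not depend on $\zeta_{v,a_v+1}$, genericity gives $\ell_{v,a_v+1}(p_a)\ne0$ for every $v$. In particular, the points $p_a$ are distinct.

For $R,\tau>0$, define $W_v$ and $z^v$ by
$$
z^v-W_vx=c\,\big(\tau^{\,j-1-\rho_v}\,\ell_{vj}(x/R)\big)_{1\le j\le\rho_v}.\tag{13}
$$
The row space of $W_v$ is $U_v$. Up to an additive constant, $m\mathcal J(Rx)$ equals
$$
F(x)=\sum_{v=1}^m\log f_v(x)+\lambda\|x\|^2,\qquad f_v=\sum_{j=1}^{\rho_v+1}\tau^{2(j-1)}\ell_{vj}^2,\tag{14}
$$
where $\lambda=mC_2R^2$ can be any positive number.

Choose disjoint closed balls $N_a$ of radius $\theta$ about the points $p_a$, on which $|\ell_{v,a_v+1}|\ge\frac12|\ell_{v,a_v+1}(p_a)|$ for all $v$. Fix $\lambda$ with $\lambda\theta^2/2>m\Delta+m\log8$. For small $\tau$ we have $f_v(p_a)\le2\tau^{2a_v}\ell_{v,a_v+1}(p_a)^2$. Hence $f_v\ge f_v(p_a)/8$ on $N_a$.

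We claim that $F>F(p_a)+m\Delta$ on $\partial N_a$ for small $\tau$. Where $\|x\|^2\ge\|p_a\|^2+\theta^2/2$, this follows from the choice of $\lambda$. The boundary points with $\|x\|^2\le\|p_a\|^2+\theta^2/2$ form a compact set. This set misses $E_a$, because $\|x\|^2=\|p_a\|^2+\theta^2$ on $E_a\cap\partial N_a$. On it, $\max_{v,\,j\le a_v}|\ell_{vj}|$ is therefore bounded away from zero. So at each of its points some ratio $f_v(x)/f_v(p_a)$ is at least a fixed positive multiple of $\tau^{-2}$. The claim follows.

Each $N_a$ thus contains, after rescaling by $R$, a $\Delta$-well. By part 1 there are no others. Moreover, $\min_{N_a}F=2|a|\log\tau+O(1)$ as $\tau\to0$. The well with $a=0$ is therefore arbitrarily worse than the well with $a=e_1$. ∎

### 7.4 Proof of Corollary 1

Apply part 1 of the preceding proof to a global minimizer $x$, with $\Delta=\Delta_0$. This proves the first claim.

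By (8) and (9), the numbers
$$
t_v=\log\big((k+1)^4Q_v(x_a)/Q_v(x)\big)
$$
are nonnegative. By (12),
$$
0\le\mathcal J(x_a)-\mathcal J(x)\le\Delta_0-\frac1m\sum_vt_v .
$$
The algorithm therefore tries $n_v=\lfloor t_v/\sqrt\varepsilon\rfloor$. For this choice, $q_v=e^{s_v}Q_v(x)$ with $0\le s_v\le\sqrt\varepsilon$.

Consider the quadratic
$$
\psi(y)=\frac1m\sum_v\Big(\frac{q_v}{Q_v(y)}-1-\log(c^2q_v)\Big)+C_2\|y\|^2 .
$$
It is minimized at $\hat x(q)$, and $\psi\ge\mathcal J$ because $t-1\ge\log t$. Using $e^s-1-s\le s^2$ on $[0,1]$, we get
$$
\mathcal J(\hat x(q))\le\psi(x)=\mathcal J(x)+\frac1m\sum_v(e^{s_v}-1-s_v)\le\mathcal J(x)+\varepsilon .
$$
With $M=\lfloor m\Delta_0/\sqrt\varepsilon\rfloor$, the number of vectors $n$ is $\binom{m+M}m\le(e+eM/m)^m$. ∎

### 7.5 Proof of Theorem 2

**Part 1.** Given $x$, take positive numbers $\sigma_v\ge\|r^v\|$. Choose $a\in P_d$ maximizing $\mu_{\bar a}\prod_v\sigma_v^{-2a_v}$. For $u,v\ge1$ with $a_v\ge1$, we have $\mu_{\bar a-e_v+e_u}\le\mu_{\bar a}\sigma_u^2/\sigma_v^2$. Lemma 1(3) then gives $\|W_uL_{a,v}\|\le\sigma_u/\sigma_v$.

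Here $L_{a,0}=0$, and at most $k$ of the other $L_{a,v}$ are nonzero. So (3) gives $\|W_u(x_a-x)\|\le k\sigma_u$ for all $u\ge1$. Let $\sigma_v\downarrow\|r^v\|$ and use the finiteness of $P_d$.

**Part 2.** Use (13) with $R=1$, and let $a\in P_d$. Then $\|z^v-W_vp_a\|=O(\tau^{a_v-\rho_v})$. A point $y$ that serves $x=p_a$ in Definition 3 must have $\ell_{vj}(y)=O(K\tau)$ for all $j\le a_v$. These are $d$ independent affine functions vanishing at $p_a$, so $\|y-p_a\|=O(K\tau)$. For small $\tau$, different $a$ require different $y$.

**Part 3.** Take the scalar residuals $r^v=-x_v$ for $v\le d$ and $r^{d+1}=1+\sum_vx_v$. They identify $\mathbb R^d$ with the hyperplane $\sum_vr^v=1$, and $|P_d|=d+1$. The point $r=e_v$ can be served only by itself, so a restoring list of $d+1$ points consists of these points. Serving $r=(1,\dots,1)/(d+1)$ then requires $K\ge d=k$. ∎

### 7.6 Proof of Theorem 3

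We repeatedly use the fact that a nondegenerate stationary point persists, with the same index, under small $C^2$ perturbations.

**Upper bound.** We need two known facts. Let $X$ be a smooth complex projective variety, and let $E=\sum E_i$ be a simple normal crossing (SNC) divisor. Put $\gamma(X,E)=c(T_X)/\prod_i(1+E_i)$, where $c(T_X)$ is the total Chern class.

* **(A)** $\int_X\gamma(X,E)=\chi(X\setminus E)$. This is the logarithmic Gauss–Bonnet formula.
* **(B)** Suppose that $E$ is the support of the divisor of a rational function $f$, and that $E$ meets every curve in $X$. Then $f$ has $(-1)^{\dim X}\int_X\gamma(X,E)$ critical points on $X\setminus E$, counted with multiplicity [5, Theorem 4 and Corollary 5].

We prove the bound for $m\mathcal J(x)+\xi^Tx$, with any $\xi\in\mathbb R^d$. Take a finite set of its nondegenerate stationary points. Put
$$
g_0=1+(mC_2\,x^Tx+\xi^Tx)/T,\qquad g_v=c^2+(z^v-W_vx)^T(z^v-W_vx).
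$$
For a large integer $T$, these points persist as nondegenerate critical points of $f=g_0^{\,T}g_1\cdots g_m$ at which $f\ne0$.

Set $U_0=\mathbb R^d$ and $\rho_0=d$. Each $g_v$ is a quadratic polynomial in the $\rho_v$ linear forms given by a basis of $U_v$. By the implicit function theorem, the points persist in $\mathbb C^d$ when each $g_v$ is replaced by a nearby generic complex polynomial of this kind. It suffices to count the critical points in that case.

The chosen bases give maps $\mathbb C^d\to\mathbb C^{\rho_v}\subset\mathbb P^{\rho_v}$. Resolve the closure of their joint graph, without changing $\mathbb C^d$. We obtain a smooth projective $X\supset\mathbb C^d$ with SNC boundary $D$, and morphisms $\pi_v:X\to\mathbb P^{\rho_v}$. As a set, $D$ is the preimage under $\pi_0$ of the hyperplane at infinity. Let $h_v$ be the pullback of the hyperplane class under $\pi_v$.

The projective quadric defined by $g_v$ pulls back to a divisor $Z_v$ of class $2h_v$. By Bertini's theorem, $E=D+\sum_vZ_v$ is SNC. The divisor of $g_v$ is $Z_v$ minus an effective divisor supported on $D$, and for $v=0$ this support is all of $D$. So the divisor of $f$ has support exactly $E$. The complement of $E$ is affine, so $E$ meets every curve. By (B), the number of critical points is
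$$
N=(-1)^d\int_X\gamma(X,D)\prod_{v=0}^m\frac1{1+2h_v}.
$$

To evaluate this, put $y_v=h_v/(1+h_v)$. For $\alpha\in\mathbb N^{m+1}$, let $Y$ be the intersection of $\alpha_v$ generic hyperplane pullbacks under each $\pi_v$. Bertini's theorem, adjunction and (A) give
$$
\int_X\gamma(X,D)\prod_vy_v^{\alpha_v}=\chi(Y\cap\mathbb C^d).
$$
The set $Y\cap\mathbb C^d$ is cut out by generic affine equations, of which $\alpha_v$ have linear part in $U_v\otimes\mathbb C$. By Rado's theorem, it is an affine space if $(\alpha_1,\dots,\alpha_m)\in P$ and $|\alpha|\le d$. Otherwise it is empty. The integral is accordingly $1$ or $0$.

Since $y_v$ is nilpotent,
$$
\frac1{1+2h_v}=\frac{1-y_v}{1+y_v}=\sum_{j\in\mathbb Z}(-y_v)^{|j|}.
$$
Therefore
$$
N=(-1)^d\sum_{a\in P^\pm}(-1)^{|a|}\sum_{|j|\le d-|a|}(-1)^j=|P^\pm|,
$$
because the inner sum equals $(-1)^{d-|a|}$.

**Attainment.** We use (14), first taking $\lambda$ large and then $\tau$ small. The elements of $P^\pm$ correspond to pairs $(a,S)$ with $a\in P$ and $S\subseteq\{v:a_v>0\}$. Fix such a pair, and put $b=a-\sum_{v\in S}e_v$.

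*Step 1.* On $E_b$, consider
$$
G_b=\sum_v\log\ell_{v,b_v+1}^2+\lambda\|x\|^2 .
$$
Parametrize $E_b$ by
$$
x=p_a+\lambda^{-1}\sum_{v\in S}y_vn_v+\lambda^{-1/2}w .
$$
Here $w$ is parallel to $E_a$. The vectors $n_v$ are parallel to $E_b$ and orthogonal to $E_a$, and are chosen so that $\ell_{v,a_v}(x)=y_v/\lambda$.

The number $\nu_v=p_a^Tn_v$ is nonzero, since otherwise $p_a=p_{a-e_v}$. Up to additive constants, $G_b$ converges as $\lambda\to\infty$ to
$$
\sum_{v\in S}\big(\log y_v^2+2\nu_vy_v\big)+\|w\|^2 .
$$
The convergence is in $C^2$ near the point $y_v=-1/\nu_v$, $w=0$, which is a nondegenerate stationary point of index $|S|$.

For large $\lambda$, therefore, $G_b$ has a nondegenerate stationary point $p_{a,S}\in N_a\cap E_b$ at which no $\ell_{v,b_v+1}$ vanishes. These points are distinct, because the ball determines $a$ and the vanishing pattern determines $b$.

*Step 2.* Fix such a $\lambda$. Write
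$$
x=w+\sum_{v}\sum_{j\le b_v}\tau^{b_v+1-j}y_{vj}n_{vj},\qquad w\in E_b,
$$
with fixed vectors $n_{vj}$ chosen so that $\ell_{vj}(x)=\tau^{b_v+1-j}y_{vj}$ for $j\le b_v$. As $\tau\to0$, the function $F-2|b|\log\tau$ converges in $C^2$ near $(y,w)=(0,p_{a,S})$ to
$$
\sum_v\log\Big(\sum_{j\le b_v}y_{vj}^2+\ell_{v,b_v+1}(w)^2\Big)+\lambda\|w\|^2 .
$$
This limit is stationary at that point. Its Hessian is block diagonal, with a positive definite $y$-block and the Hessian of $G_b$ as the $w$-block. So $F$ has a nondegenerate stationary point of index $|S|$ tending to $p_{a,S}$. This gives $|P^\pm|$ distinct points.

**Local minimizers.** Suppose $\mathcal J$ has at least $n$ strict local minimizers. By Sard's theorem, adding a small generic linear function gives a coercive Morse function that still has at least $n$ local minimizers. By the Morse inequalities on $\mathbb R^d$, it has at least $n-1$ stationary points of index one. The upper bound then gives $2n-1\le|P^\pm|$.

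It remains to prove $|P^\pm|\le|P|^p$ for $p=\log_23$. We use a standard slicing induction, over all finite sets $P\subset\mathbb N^m$ closed under decreasing coordinates. The case $m=0$ is trivial.

The function $(1+t)^p-1-2t^p$ vanishes at $0$ and $1$. Its derivative changes sign once, from positive to negative. Hence $s^p+2t^p\le(s+t)^p$ whenever $s\ge t\ge0$. The slices $a_m=j$ of $P$ have sizes $s_0\ge s_1\ge\cdots$. Induction and repeated use of this inequality give
$$
|P^\pm|\le s_0^p+2\sum_{j\ge1}s_j^p\le|P|^p .\qquad∎
$$

### 7.7 Proof of Proposition 2

Take unit vectors $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ with sum zero, and a point $p$ neither parallel nor orthogonal to any of them. Put $\ell_v(x)=\omega_v^T(p-x)$, $\phi(r)=\log(1+r^2)$ and
$$
F(x)=\sum_{v=1}^3\phi\Big(\frac{\ell_v(x)}\tau+\frac{43}{45}\Big)+\lambda\|x\|^2 .
$$
After rescaling as in (13), this is an instance of (1), and $|P|=7$.

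The origin lies on none of the lines $\ell_v=0$, and its projection onto each line lies on neither of the others. Steps 1 and 2 above apply at these four points with $S=\emptyset$, using $\ell_v=\tau(y-43/45)$ near the $v$-th line. For large $\lambda$ and small $\tau$, they give four nondegenerate minima bounded away from $p$.

Near $p$, substitute $x=p-\tau y$. As $\tau\to0$, the function $F-\lambda\|p\|^2$ converges locally in $C^2$ to $\sum_v\phi(r_v)$ on the plane $r_1+r_2+r_3=43/15$. The centre of this plane is a nondegenerate minimum, since $\phi''(43/45)>0$.

Next, $\phi'(1/r)=\phi'(r)$ and $\phi''(1/r)=-r^2\phi''(r)$. So the point $(3/5,3/5,5/3)$ of the plane is stationary. Its Hessian is a positive multiple of $\xi_1^2+\xi_2^2-\frac9{25}(\xi_1+\xi_2)^2$, which is positive definite. The same holds for its two permutations. Hence $F$ has at least eight strict local minimizers.

The sum of $n$ copies of $F$ in separate variables has at least $8^n$ strict local minimizers, and $|P|=7^n$. ∎
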